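# Limit Laws and a Critical Dimension for the Random Traveling Salesman Problem of Second and Higher Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Traveling Salesman Problem of order $k$ (TSP$k$), a tour pays for each sequence of $k+1$ consecutive vertices. We study the optimum for fixed $k\ge2$, in the symmetric and the asymmetric case, when the costs are independent with distribution function $x^d$ on $[0,1]$. For every $d>0$ the optimum is asymptotic to $\gamma_d n^{1-1/d}$, with an explicit constant that does not depend on $k$. The next term has a phase transition at
$$d_k=\Big(1-(k-1)\log\frac{k}{k-1}\Big)^{-1}.$$
For $d<d_k$ we determine the joint limit law of the cheapest tours. The relative fluctuations have order $1/n$ and are of Gumbel type, with an independent Gaussian shift exactly when $k=2$. For $d>d_k$ the relative excess of the optimum over its first moment bound is polynomially larger than $1/n$, and we determine it up to logarithmic factors. For uniform costs and $k=2$, the resulting formula is within two percent of the average optima computed by Fischer, Jäger, Lau and Molitor.

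**Keywords:** Traveling Salesman Problem of Second Order, Quadratic Traveling Salesman Problem, Random Instance, Limit Law, Phase Transition.

**MSC 2020:** 90C27, 60C05, 60F05

## 1 Introduction

Permuted Markov models describe the binding sites of transcription factors. Fitting such a model of order 2 means ordering its positions under costs that depend on consecutive triples. This led Fischer, Jäger, Lau and Molitor [6] to the *Traveling Salesman Problem of Second Order* (TSP2), now also called the Quadratic TSP. They also introduced its cycle cover relaxation AP2, and proposed the higher orders TSP$k$ for future study.

Their experiments contain a striking pattern. With independent uniform costs, the optimal tour costs only slightly more than the largest possible cost of one triple. The optimum decreases as $n$ grows, and it is larger for symmetric than for asymmetric instances. We explain these observations as part of a theory for all orders $k\ge2$.

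For the ordinary TSP, the corresponding question is the *mean field* problem of Mézard and Parisi [9]. The costs are independent with $\mathbb P(c\le x)\sim x^d$ near zero, and $d$ is called the (pseudo-)dimension. Wästlund proved that the optimum tends to $2.0415\ldots$ for $d=1$ [13], and later treated $d\ge1$ [14]. For the related assignment problem with exponential costs, the fluctuations have order $n^{-1/2}$ [13].

For $k\ge2$, the closest results concern tight Hamilton cycles in unweighted random hypergraphs. Their sharp threshold is due to Dudek and Frieze [5] and to Narayanan and Schacht [11]. Chin [2] showed that their number in the critical window is asymptotically Poisson, or a lognormal mixture of Poisson laws in the 3-uniform case. For uniform costs, the spread method of Frankston, Kahn, Narayanan and Park [7] gives the optimum up to a constant factor.

We prove three results, for fixed $k\ge2$ and for both symmetric and asymmetric instances. In the first two, the independent costs have distribution function exactly $x^d$ on $[0,1]$. The explicit first moment bound $x_n$ is defined in Section 2.

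1. If $d<d_k$, the rescaled costs of the cheapest tours converge to a Poisson process, as in Derrida's random energy model [3]. For $k=2$ the process has an independent Gaussian shift (Theorem 4.1). For example, the asymmetric TSP2 with uniform costs satisfies
$$n(\mathrm{OPT}-1)-\log n\ \Rightarrow\ \log E+Z+\tfrac12,$$
where $E$ is standard exponential and $Z$ is an independent standard normal variable.
2. If $d>d_k$, then with high probability $\mathrm{OPT}/x_n-1$ equals $n^{-(k-1)\theta}$ up to logarithmic factors (Theorem 5.1). Here $\theta<1/(k-1)$ is the positive root of $(d-1)\theta=d\log(1+\theta)$.
3. For all $d>0$ and every cost distribution with $\mathbb P(c\le x)\sim x^d$, the optima of TSP$k$ and AP$k$ are asymptotic to $\gamma_dn^{1-1/d}$ (Theorem 6.1). Here
$$\gamma_d=d\,e^{1/d-1}\,\Gamma(d+1)^{-1/d}.$$

The first critical dimensions are $d_2\approx3.26$, $d_3\approx5.29$ and $d_4\approx7.30$. This transition does not occur in the unweighted model. Above $d_k$, the tours that dominate the first moment would need more exceptionally cheap paths of logarithmic length than the whole instance contains.

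Several tools come from earlier work. Section 4 follows the plan of [2], namely small subgraph conditioning [12] followed by thinning. The exponent $\theta$ is of the kind found by Derrida and Hilhorst [4] for the Ising chain in a random field. Our use of a planted tour in Section 5 follows Mossel, Niles-Weed, Sun and Zadik [10]. The main new steps are an overlap estimate that remains valid where the second moment diverges, and a repair of broken tours that loses only logarithmic factors.

Section 2 fixes the notation and Section 3 proves the overlap estimate. The two phases are treated in Sections 4 and 5, and general costs in Section 6. Section 7 returns to the data of [6], and Section 8 lists open questions.

## 2 Notations and Definitions

Throughout, $k\ge2$ and $d>0$ are fixed and $n\to\infty$. Constants may depend on $k$ and $d$. Logarithms are natural, "w.h.p." means with probability $1-o(1)$, and $\Rightarrow$ denotes convergence in distribution.

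**TSP$k$ and AP$k$**

Let $|V|=n$. A *window* is a sequence of $k+1$ distinct vertices. We identify a tour with the set of its $n$ windows of consecutive vertices. A path with $\ell+k$ vertices has $\ell$ windows.

In the symmetric case, windows, paths and tours are identified with their reverses, and we set $g=2$. In the asymmetric case $g=1$. There are $M=(n-1)!/g$ tours.

Each window $w$ has a cost $c_w$, and $c(A)=\sum_{w\in A}c_w$. TSP$k$ asks for $\mathrm{OPT}=\min_Tc(T)$ over all tours. AP$k$ minimizes the same sum over all covers of $V$ by disjoint cycles with at least $k+1$ vertices each.

**Random instances and levels**

Except in Section 6, the costs are independent and $\mathbb P(c_w\le x)=x^d$ for $0\le x\le1$. Let $\mu$ be the measure on $(0,\infty)$ with $\mu((0,x])=x^d$. By Dirichlet's integral, the $\mu^{\otimes j}$-measure of $\{c_1+\dots+c_j\le x\}$ is
$$v_j(x)=\frac{\Gamma(d+1)^j\,x^{jd}}{\Gamma(jd+1)}.$$
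This bounds the probability that $j$ given windows cost at most $x$ in total.

Define $x_n$ by $Mv_n(x_n)=1$. Stirling's formula gives
$$x_n=\gamma_d\,n^{1-1/d}\,e^{O(\log n/n)}.\tag{1}$$
For $d=1$ we have $x_n=(gn)^{1/n}$. The *level* of a tour is
$$\lambda(T)=nd\,\log\big(c(T)/x_n\big).$$
Thus $\lambda(T)\le s$ means $c(T)\le x(s):=x_ne^{s/(nd)}$, and $Mv_n(x(s))=e^s$. Let $N(s)$ count the tours of level at most $s$, and let $\lambda_1\le\lambda_2\le\cdots$ be the ordered levels.

We also use
$$\beta=\frac{nd}{x_n},\qquad a=\frac{\Gamma(d+1)}{\beta^{d}},\qquad \omega_j=\frac{(jd/e)^{jd}}{\Gamma(jd+1)},\qquad X_w=d-1-\beta c_w .$$
Here $\beta$ has order $n^{1/d}$, and $\omega_j\sim(2\pi jd)^{-1/2}$. The inequality $z^pe^{-z}\le(p/e)^p$, with equality at $z=p$, gives
$$v_j(x)\le\omega_ja^je^{\beta x},\qquad M\omega_na^ne^{nd}=1,\qquad ae^{d-1}=n^{-1}e^{O(\log n/n)}.\tag{2}$$

**Critical dimension**

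Let $G_1,G_2,\dots$ be independent Gamma variables of shape $d$ and scale 1. Put $\xi_i=d-1-G_i$ and
$$\Lambda(\tau)=\log\mathbb Ee^{\tau\xi_1}=(d-1)\tau-d\log(1+\tau).$$
This function is strictly convex, with $\Lambda(0)=0$ and $\Lambda'(0)=-1$. The inequality $\Lambda(1/(k-1))<0$ is equivalent to
$$d<d_k:=\Big(1-(k-1)\log\frac k{k-1}\Big)^{-1}.$$
Note that $d_k\ge d_2>3$. For $d\ge d_k$, let $\theta\le1/(k-1)$ be the positive root of $\Lambda$, and put
$$\alpha=1-(k-1)\theta\in[0,1).$$
Then $\Lambda'(\theta)>0$, and $\alpha>0$ exactly when $d>d_k$.

Finally let $\rho=e^{\Lambda(1)}=e^{d-1}2^{-d}$. For $d<d_k$ put
$$\sigma^2=\begin{cases}g\rho/(1-\rho),&k=2,\\ 0,&k\ge3.\end{cases}$$

## 3 Overlaps with a Planted Tour

Let $|s|\le\log n$, and fix a tour $T_0$ with windows $w_1,\dots,w_n$ in cyclic order. Let $G_0$ be a further independent standard exponential variable. The *planted instance*, with law $\mathbb P_s$, arises from a random instance by overwriting the costs on $T_0$ with
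$$c_{w_i}=x(s)\,\frac{G_i}{G_0+G_1+\dots+G_n}.$$
We call it *regular* if, for all $i$,
$$|X_{w_i}-\xi_i|\le n^{-1/3}\qquad\text{and}\qquad c_{w_i}\le n^{-1/d}\log^2n .$$

**Lemma 3.1.** *The planted instance is regular with probability $1-O(n^{-2})$. For every function $f\ge0$ of the costs,*
$$M\,\mathbb E\big[f;\ \lambda(T_0)\le s\big]=e^s\,\mathbb E_s\big[f;\ \max_ic_{w_i}\le1\big].\tag{3}$$
*In particular $\mathbb EN(s)=(1-o(1))e^s$, and w.h.p. no tour of level at most $\log n$ has a window of cost above $n^{-1/d}\log^2n$.*

*Proof.* By Chernoff bounds, with probability $1-O(n^{-2})$ we have $\max_iG_i\le\log^{3/2}n$ and $|\sum_iG_i-nd|\le n^{0.6}$. Since $\beta x(s)=nd+s+o(1)$, this implies regularity.

The planted costs have the Dirichlet law, which is $\mu^{\otimes n}$ restricted to $\{\sum c_i\le x(s)\}$ and divided by $v_n(x(s))=e^s/M$. The original costs have the law $\mu^{\otimes n}$ restricted to $[0,1]^n$. This proves (3). The last assertions follow from (3), because all tours are equivalent under relabeling. □

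A *run* of a proper subset $A\subset T_0$ is a maximal cyclic interval of windows in $A$. Let $m(A)$ be the number of runs.

**Lemma 3.2.** *Let $A=T\cap T_0$ for a tour $T\ne T_0$. Put $t=|A|$, $j=n-t$, $m=m(A)$ and $u=j-(k-1)m$. Then $m\le j/k$ and $u\ge\max\{j/k,\ n-kt\}$. The number of tours containing $A$ is*
$$g^{m-1}(u-1)!\ \le\ M\,\frac nu\,\big(gu^{1-k}\big)^m\,n^{-t}e^{t^2/n}.$$

*Proof.* If two windows of $A$ share a vertex, their union is a common subpath of $T$ and $T_0$. All windows between them then belong to $A$. Hence each run is followed by at least $k$ windows outside $A$, and the runs span vertex-disjoint paths. Together with $m\le t$, this gives the bounds on $m$ and $u$.

Contracting these paths leaves $u$ objects, which gives the exact count. For the inequality use $u!/j!\le u^{-(k-1)m}$ and
$$\log\frac{n^t\,j!}{n!}\le-n\int_0^{t/n}\log(1-z)\,dz=t\sum_{i\ge1}\frac{(t/n)^i}{i(i+1)}\le\frac{t^2}n.\qquad\square$$

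**Idea:** By Lemma 3.2, each shared run is penalized by a factor of about $n^{1-k}$. Each shared window $w_i$ will contribute a factor of about $e^{\xi_i}$. The mean of the resulting sum can be dominated by rare costs, so we estimate a fractional moment.

For $h\ge0$ and $\varepsilon>0$ define
$$\Phi(h,\varepsilon)=\sum_{A\subsetneq T_0}\varepsilon^{m(A)}\exp\sum_{w_i\in A}(\xi_i+h).$$

**Lemma 3.3.** *If $0<\tau\le1$ and $q=e^{\Lambda(\tau)+\tau h}<1$, then*
$$\mathbb E\big[(\Phi(h,\varepsilon)-1)^\tau\big]\le\exp\Big(\frac{n\varepsilon^\tau q}{1-q}\Big)-1 .$$

*Proof.* The function $z^\tau$ is subadditive, so the left side is at most $\sum_{A\neq\emptyset}\varepsilon^{\tau m(A)}q^{|A|}$. A run is specified by its start and its length. Hence the sets with $m$ runs contribute at most $(n\varepsilon^\tau\sum_{\ell\ge1}q^\ell)^m/m!$. □

In the planted instance, consider the tours $T\ne T_0$ with $\lambda(T)\le s$. Let $U$ be their expected number, conditional on $G_0,\dots,G_n$. Let $U_{>K}$ be the same quantity restricted to tours with $|T\cap T_0|>K$.

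**Theorem 3.4.** *Let $|s|\le\log n$.*

(a) *For every $d>0$, $U_{>n/\log n}\to0$ in probability.*

(b) *If $d\ge d_k$, then $U_{>n^\alpha\log^3n}\to0$ in probability.*

(c) *If $d<d_k$ and $s$ is fixed, there is an event $\mathcal G$ of probability $1-o(1)$, determined by the $G_i$, with $\mathbb E_s[U;\mathcal G]\le e^{s+\sigma^2}+o(1)$. If moreover $k\ge3$, then $U_{>0}\to0$ in probability.*

*Proof.* We use the notation of Lemma 3.2. A tour meeting $T_0$ exactly in $A$ has level at most $s$ with conditional probability at most $v_j(x(s)-c(A))$. We distinguish three ranges of $t$. The constant $\delta\in(0,1/2)$ is chosen in the first.

*Large overlaps: $1\le j\le\delta n$.* The variable $1-c(A)/x(s)$ has the Beta law with parameters $jd+1$ and $td$. Therefore
$$\mathbb E_s\,v_j(x(s)-c(A))=a^j(\beta x(s))^{jd}\,\frac{\Gamma(2jd+1)}{\Gamma(jd+1)^2}\,\frac{\Gamma(nd+1)}{\Gamma(nd+jd+1)}\le\Big(\frac Cn\Big)^j .$$
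Here we used (2), and that the two fractions are at most $4^{jd}$ and $(nd)^{-jd}$.

The $m$ gaps between the runs can be chosen in at most $2^jn^m/m!$ ways. Each choice allows at most $2^jj^{j-m}$ tours. Since $m\le j/2$, at most $3\cdot4^j(jn)^{j/2}$ tours have exactly $j$ windows outside $T_0$. The expected contribution of this range is thus at most
$$3\sum_{1\le j\le\delta n}(16C^2j/n)^{j/2}.$$
This is $o(1)$ if $\delta\le1/(64C^2)$.

In the other two ranges we may assume that the instance is regular. By (2) and Lemma 3.2, the contribution of a set $A$ to $U$ is then at most
$$e^{s+o(1)}\,\frac{\omega_j}{\omega_n}\,\frac nu\,\big(gu^{1-k}\big)^m\exp\sum_{w_i\in A}\Big(\xi_i+\frac tn+2n^{-1/3}\Big).\tag{4}$$

*Intermediate overlaps: $n/\log n<t<(1-\delta)n$.* Here $j$ and $u$ have order $n$. Put $h=1-\delta/2$. Summing (4) gives at most
$$O(n)\,e^{-\delta n/(3\log n)}\,\Phi(h,\varepsilon)\qquad\text{with }\varepsilon=O(1/n).$$
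Since $\Lambda'(0)+h<0$, some fixed $\tau\in(0,1)$ satisfies $\Lambda(\tau)+\tau h<0$. Lemma 3.3 and Markov's inequality give $\Phi\le\exp O(n^{1-\tau})$ w.h.p. So this contribution tends to zero in probability, which proves (a).

*Small overlaps: $t\le n/\log n$.* Now $j$ and $u$ are $(1-o(1))n$. Put $h=3/\log n$. For a suitable $\varepsilon=(g+o(1))n^{1-k}$, the bound (4) is at most $e^{s+o(1)}e^{-t/\log n}$ times the term of $A$ in $\Phi(h,\varepsilon)$. We apply Lemma 3.3 in three ways.

- Let $d\ge d_k$, and take $\tau=\theta-5/(\Lambda'(\theta)\log n)$. Then $q\le e^{-1/\log n}$ and $n\varepsilon^\tau=O(n^\alpha)$. Hence $\Phi\le\exp O(n^\alpha\log n)$ w.h.p. For $t>n^\alpha\log^3n$, the factor $e^{s-t/\log n}$ is at most $n\exp(-n^\alpha\log^2n)$. This proves (b).
- Let $d<d_k$ and $k\ge3$. Take a fixed $\tau\in(1/(k-1),1]$ with $\Lambda(\tau)<0$. Then $n\varepsilon^\tau\to0$, so $\Phi\to1$ in probability. Thus $U_{>0}\to0$ in probability, and $U\le e^s+o(1)$ on an event $\mathcal G$ of probability $1-o(1)$.
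- Let $d<d_2$ and $k=2$, and take $\tau=1$. Then $q\to\rho<1$ and $\mathbb E\Phi\le e^{\sigma^2}+o(1)$. Let $\mathcal G$ be the event that the instance is regular and $U_{>n/\log n}\le\eta_n$, where $\eta_n\to0$ sufficiently slowly.

The last two cases prove (c). □

## 4 The Limit Law below the Critical Dimension

**Theorem 4.1.** *Let $k\ge2$ and $0<d<d_k$. Let $E_1,E_2,\dots$ be standard exponential and $Z$ standard normal, all independent. For every fixed $p$,*
$$(\lambda_i)_{i\le p}\ \Rightarrow\ \Big(\log(E_1+\dots+E_i)+\sigma Z+\frac{\sigma^2}2\Big)_{i\le p}.$$
*Moreover, w.h.p. any two of the $p$ cheapest tours share at most $n/\log n$ windows, and none if $k\ge3$.*

### 4.1 The Gaussian Shift

Let $k=2$ and $y_w=e^{X_w}-\mathbb Ee^{X_w}$. These variables are uniformly bounded, also in the planted instance. Since $\int e^{-i\beta c}\mu(dc)=i^{-d}a$, it follows from (2) that
$$\mathbb E|y_w|=O(1/n),\qquad\mathbb Ey_w^2=(\rho+o(1))/n .$$
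For a fixed integer $L$ put
$$Y_L=\frac gn\sum_{Q}\prod_{w\in Q}y_w,\qquad\sigma_L^2=g\sum_{\ell=1}^L\rho^\ell,$$
where $Q$ ranges over all paths with between 1 and $L$ windows.

**Lemma 4.2.** *Under $\mathbb P$ we have $Y_L\Rightarrow\sigma_LZ$. Under $\mathbb P_s$, with $s$ fixed, we have $Y_L\Rightarrow\sigma_LZ+\sigma_L^2$.*

*Proof.* Expand $\mathbb EY_L^i$ as a sum over $i$-tuples of paths. A tuple contributes only if each of its windows occurs at least twice. If it has $b$ distinct windows, it contributes $O(n^{-i-b})$.

Group the paths into clusters, joining two paths when they share a window. The windows of a cluster can be ordered so that each one after the first shares two vertices with an earlier one. Hence a tuple with $h$ clusters has at most $b+2h$ vertices, and fewer if two clusters share a vertex. Each cluster contains at least two paths, so $2h\le i$.

Only tuples with $i/2$ vertex-disjoint clusters therefore contribute in the limit. Each such cluster consists of two copies of one path. There are $(1+o(1))n^{\ell+2}/g$ paths with $\ell$ windows. So the odd moments tend to zero and the even moments tend to $(i-1)!!\,\sigma_L^i$. This proves the first assertion.

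Now write $Y_L=Y^{\rm out}+Y^{\rm mix}+Y^{\rm in}$, according to whether none, some but not all, or all windows of a path lie in $T_0$. The law of $Y^{\rm out}$ is the same under $\mathbb P$ and $\mathbb P_s$.

Under $\mathbb P$ we have $\mathbb E|Y^{\rm in}|=O(1/n)$. In a regular planted instance, $y_{w_i}=e^{\xi_i}+o(1)$ uniformly. The law of large numbers for bounded, finitely dependent variables then gives $Y^{\rm in}\to\sigma_L^2$ in probability under $\mathbb P_s$.

It remains to show that $Y^{\rm mix}\to0$ in probability under both laws. Condition on the costs on $T_0$. Two paths contribute to the second moment only if they have the same nonempty set $B$ of windows outside $T_0$. They then contribute $O(n^{-2-|B|})$.

For given $|B|$, the first path can be chosen in $O(n^{1+|B|})$ ways: start at a window of $T_0$ and extend one window at a time. The second path then has $O(1)$ choices, by extending from a window of $B$. So the second moment is $O(1/n)$. □

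**Lemma 4.3.** *Let $k\ge2$ and $d<d_k$. There are functions $W_n\ge0$ of the costs with $W_n\Rightarrow W:=e^{\sigma Z-\sigma^2/2}$ such that, for every rational $s$,*
$$\limsup_{n\to\infty}\mathbb E\,|N(s)-e^sW_n|\le e^{s/2}.$$

*Proof.* Let $\varphi\in[0,1]$ be the conditional probability of the event $\mathcal G$ of Theorem 3.4(c), given the planted costs on $T_0$. Transfer this function to each tour $T$ by a fixed relabeling of the vertices, and call the result $\varphi_T$. Put
$$N^\circ=\sum_{T:\ \lambda(T)\le s}\varphi_T\ \le\ N(s).$$
Since $U$ depends only on the costs on $T_0$, formula (3) gives
$$\mathbb E[N(s)-N^\circ]=o(1),\qquad \mathbb E[(N^\circ)^2]\le\mathbb E[N^\circ N(s)]\le e^s+e^{2s+\sigma^2}+o(1).$$
For $k\ge3$ the claim follows with $W_n=1$.

For $k=2$ let $f_L(y)=\min\{e^{y-\sigma_L^2/2},L\}$. The statistic $Y_L$ is invariant under relabeling. By (3), $\mathbb E[N^\circ f_L(Y_L)]=e^s\mathbb E_sf_L(Y_L)+o(1)$. Lemma 4.2 now yields
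$$\limsup_n\mathbb E\big(N^\circ-e^sf_L(Y_L)\big)^2\le e^s+e^{2s}\Big[e^{\sigma^2}-2\,\mathbb Ef_L(\sigma_LZ+\sigma_L^2)+\mathbb Ef_L(\sigma_LZ)^2\Big].$$
Both expectations in the bracket tend to $e^{\sigma^2}$ as $L\to\infty$. By a diagonal argument we may take $W_n=f_L(Y_L)$ with $L=L(n)\to\infty$ sufficiently slowly. □

### 4.2 Thinning

*Proof of Theorem 4.1.* By (3) and Theorem 3.4(a), for each fixed $s$, w.h.p. any two tours of level at most $s$ share at most $n/\log n$ windows. By part (c), they share none if $k\ge3$. It therefore suffices to prove the convergence.

Fix rationals $s_1<\dots<s_h$ and a positive integer $b$. Put $s_0=-\infty$ and $\kappa=e^{-b/n}$. We generate the instance $c$ from another random instance $c'$.

- Mark each window independently with probability $1-\kappa$.
- For an unmarked window, set $c_w=\kappa^{1/d}c'_w$.
- For a marked window, draw $c_w$ from the cost law conditioned on exceeding $\kappa^{1/d}$.

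The costs $c_w$ are independent with the required law. The level of a tour without marked windows drops by exactly $b$. By Lemma 3.1, w.h.p. no tour with a marked window has level at most $s_h$. So w.h.p. the tours of level at most $s_h$ for $c$ are exactly the unmarked tours of level at most $s_h+b$ for $c'$.

Condition on $c'$. The number of tours of level at most $s_h+b$ is bounded in probability. Hence only $o(n)$ windows belong to two of them, and w.h.p. none of these windows is marked. Up to total variation error $o(1)$, the tours thus stay unmarked independently, each with probability $e^{-b}$.

A binomial law with success probability $e^{-b}$ is within total variation distance $e^{-b}$ of the Poisson law with the same mean. Up to error $he^{-b}+o(1)$, the counts $N(s_i)-N(s_{i-1})$ are therefore conditionally independent Poisson variables with means
$$e^{-b}\big(N'(s_i+b)-N'(s_{i-1}+b)\big),$$
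where $N'$ refers to $c'$. By Lemma 4.3, these means differ from $(e^{s_i}-e^{s_{i-1}})W_n(c')$ by $O(e^{-b/2})+o(1)$ in $L^1$.

Let $n\to\infty$ and then $b\to\infty$. The counts converge jointly to those of a process which, given $W$, is Poisson with intensity $We^s\,ds$. Its ordered points are $\log(E_1+\dots+E_i)-\log W$. Replacing $Z$ by $-Z$ gives the stated form. □

For uniform costs we have $\rho=1/2$, and we obtain the following.

**Corollary 4.4.** *Let the costs be independent and uniform on $[0,1]$. Then*
$$n(\mathrm{OPT}-1)-\log(gn)\ \Rightarrow\ \begin{cases}\log E_1+\sqrt g\,Z+g/2,&k=2,\\ \log E_1,&k\ge3.\end{cases}$$

## 5 The Polynomial Correction above the Critical Dimension

**Theorem 5.1.** *Let $k\ge2$ and $d>d_k$. Then w.h.p.*
$$\frac{n^\alpha}{\log^4n}\le\lambda_1\le n^\alpha\log^7n .$$
*In particular, $\mathrm{OPT}/x_n-1=n^{-(k-1)\theta+o(1)}$ w.h.p. The upper bound on $\lambda_1$ also holds for $d=d_k$, where $\alpha=0$.*

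### 5.1 The Lower Bound

The substitution $G=\beta c$ in the measure $\mu$ gives, for any $j$ distinct windows and any Borel set $D\subseteq\mathbb R^j$,
$$\mathbb P\big((X_w)_w\in D\big)\le a^j\,\mathbb E\big[e^{G_1+\dots+G_j};\ (\xi_1,\dots,\xi_j)\in D\big].\tag{5}$$

Put
$$b=(k-1)\log n+2\log\log n,\qquad\ell=\lceil2b/\Lambda'(\theta)\rceil .$$
Let $\nu$ be the first time at which $S_j=\xi_1+\dots+\xi_j$ exceeds $b$, and let $p=\mathbb P(\nu\le\ell)$.

Tilt the law of each $\xi_i$ by the density $e^{\theta\xi_i}$. The walk then has drift $\Lambda'(\theta)$, so $\nu\le\ell$ has tilted probability $1-o(1)$. Since $S_\nu\le b+d$, changing the measure back gives $p\ge\frac12e^{-\theta(b+d)}$. As $\theta<1$,
$$H:=\lfloor n/\ell\rfloor\,p=\Omega(n^\alpha/\log^3n).$$

Call a directed path with at most $\ell$ windows *exceptional* if the partial sums of its values $X_w$ first exceed $b$ at its last window. By (5) and (2), the expected number of exceptional paths in the whole instance is at most
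$$\sum_{j\le\ell}n^{j+k}(ae^{d-1})^je^{-b}\,\mathbb P(\nu=j)\le\frac{2np}{\log^2n}=o(H).$$
So w.h.p. there are fewer than $H/2$ of them.

Give every tour a start and a direction, and cut out $\lfloor n/\ell\rfloor$ disjoint blocks of $\ell$ consecutive windows. Let $J(T)$ count the blocks that begin with an exceptional path. We have just shown that w.h.p. $J(T)<H/2$ for all tours.

For the variables $\xi_i$, the corresponding count is binomial with mean $H$. It is below $H/2$ with probability at most $e^{-H/8}$. Take $s=H/32=o(n)$, so that $\beta x(s)\le nd+2s$. By (5) and (2), the expected number of tours with $\lambda(T)\le s$ and $J(T)<H/2$ is at most
$$Ma^ne^{\beta x(s)}e^{-H/8}\le\omega_n^{-1}e^{-H/16}=o(1).$$
Hence $\lambda_1>H/32$ w.h.p. □

### 5.2 The Upper Bound

Let $d\ge d_k$.

**Idea:** Theorem 3.4(b) yields a cheap tour with few defects. We cut it at the defects and reconnect the pieces through a small reserved set of vertices. Connections inside one fixed small set would be too expensive. However, almost every set can serve as the reserve, so the reserve can be chosen after the connecting costs are known.

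**Lemma 5.2.** *W.h.p. there is a tour with the following property. Apart from at most $n^\alpha\log^3n$ defective windows, its windows cost at most $n^{-1/d}\log^2n$ each and at most $x(\log n)$ in total.*

*Proof.* Let $s=\log n$. Call a tour *light* if its level is at most $s$ and all its windows cost at most $n^{-1/d}\log^2n$. By (3),
$$\mathbb P_s(T_0\text{ is the only light tour})=e^{-s}M\,\mathbb P(T_0\text{ is the only light tour})\le e^{-s},$$
because the corresponding events for the $M$ tours are disjoint.

In the planted instance $T_0$ is light w.h.p., so w.h.p. there is a second light tour $T$. By Theorem 3.4(b), w.h.p. it shares at most $n^\alpha\log^3n$ windows with $T_0$. Its other windows have the same costs as before the planting. □

We use the following theorem of Frankston, Kahn, Narayanan and Park [7, Theorem 1.6], in its form for binomial random sets.

**Theorem 5.3.** *There is an absolute constant $C_0$ with the following property. Let $F$ be a uniformly random member of a finite multiset of subsets of a finite set $\Omega$, each of size at most $\ell$. Suppose that $\mathbb P(A\subseteq F)\le q^{|A|}$ for all $A\subseteq\Omega$. Select the elements of $\Omega$ independently with probability at least $C_0q\log\ell$. Then the selected set contains a member of the multiset with probability tending to one as $\ell\to\infty$.*

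Put
$$K=\lceil n^\alpha\log^3n\rceil,\qquad z=\lceil\log n\rceil,\qquad r=Kz=o(n),\qquad y=2n^{-1/d}\log^2n.$$
Let $x^*$ be the bound on the total cost in Lemma 5.2 for an instance with $n-r$ vertices. By (1) and $d>1$,
$$x^*\le x_n\big(1+O(\log n/n)\big).$$

Call an $r$-set $R\subset V$ *usable* if $V\setminus R$ can be partitioned into exactly $K$ nonempty paths whose windows cost at most $y$ each and at most $x^*$ in total.

A fixed set $R$ is usable w.h.p. To see this, apply Lemma 5.2 to $V\setminus R$ and delete $K$ arcs of the tour, including one in each defective window. By Markov's inequality, w.h.p. at least half of all $r$-sets are usable.

Reveal only the costs that are at most $y$. They determine which sets are usable, and we assume that at least half are. For each usable $R$, fix suitable directed paths $Q_1,\dots,Q_K$ using only the revealed information.

Choose a usable $R$ uniformly at random, and then a uniformly random ordering of $R$. Cut the ordering into $K$ *connectors* of $z$ vertices each. Place the $i$-th connector between $Q_i$ and $Q_{i+1}$, cyclically. Let $F$ be the set of windows of the resulting tour that meet $R$. Then $|F|\le K(z+k)$.

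**Lemma 5.4.** *There is a constant $C$ such that $\mathbb P(A\subseteq F)\le(C/n)^{|A|}$ for every set $A$ of windows.*

*Proof.* Let $|A|=t\ge1$, and assume that $A\subseteq F$ is possible. Group the windows of $A$ into components, joining two windows when they share a vertex. Each component spans a path with $o(n)$ vertices, which must be a subpath of the tour.

Fix the set $B$ of vertices of $A$ that are to lie in $R$. There are at most $2^{(k+1)t}$ choices. Let $b=|B|$, and let $h$ be the number of components with all their vertices in $B$. We have $\mathbb P(B\subseteq R)\le2(r/n)^b$.

Given $R$, the positions of all vertices outside $R$ are fixed. A component containing such a vertex can be placed in the tour in at most two ways. Any other component can be placed in at most $2r$ ways. Each joint placement has probability at most $(r-b)!/r!\le(e/r)^b$. So the choice $B$ contributes at most
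$$2^{t+1}e^b\,n^{-(b-h)}.\tag{6}$$

Consider any outcome that realizes this choice, and a component that meets a connector in $i\ge1$ vertices. The number of its windows meeting this connector is

- at most $i-1$, if the component lies inside the connector;
- at most $i$, if it extends beyond the connector on exactly one side;
- at most $i+k$, if it extends beyond it on both sides, in which case $i=z$.

Every window of $A$ meets a connector. Summing gives $t\le(1+k/z)(b-h)$, and hence
$$n^{-(b-h)}\le n^{-t+tk/z}\le(e^k/n)^t.$$
Since $b\le(k+1)t$, summing (6) over $B$ proves the lemma. □

Given the revealed information, the remaining costs are independent. Each of them is at most $2y$ with probability at least $y^d\ge n^{-1}\log^6n$. The revealed costs are at most $2y$ anyway.

By Lemma 5.4 and Theorem 5.3, w.h.p. some possible outcome $F$ consists only of windows of cost at most $2y$. The corresponding tour costs at most
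$$x^*+2yK(z+k)\le x_n\big(1+O(n^{\alpha-1}\log^6n)\big).$$
This completes the proof of Theorem 5.1. □

## 6 General Costs and the AP$k$

**Theorem 6.1.** *Let $k\ge2$ and $d>0$. Let the costs be independent and nonnegative, with a common distribution function $\Psi$ that does not depend on $n$ and satisfies $\Psi(x)/x^d\to1$ as $x\downarrow0$. Then the optima of TSP$k$ and of AP$k$, divided by $n^{1-1/d}$, both converge in probability to $\gamma_d$.*

*Proof.* Dominated convergence gives
$$\mathbb Ee^{-\beta c_w}=\int_0^\infty e^{-z}\Psi(z/\beta)\,dz=(1+o(1))a .$$
There are at most $n!$ cycle covers, each with $n$ distinct windows. Fix $\eta>0$. By (2), the expected number of covers of cost at most $(1-\eta)x_n$ is at most
$$n!\,a^ne^{(1-\eta)nd+o(n)}=e^{-\eta nd+o(n)}.$$
This proves the lower bound for both problems.

For the upper bound, generate the costs as $\Psi^{-1}(c_w^d)$, where $c$ is an instance as in Section 2 and $\Psi^{-1}$ is the quantile function. By Theorem 4.1 and Lemma 3.1, or by Section 5.2, w.h.p. the instance $c$ has a tour of cost at most $(1+o(1))x_n$ whose largest window cost is $o(1)$. The transformation changes the cost of this tour by a factor $1+o(1)$. Every tour is also a cycle cover. □

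## 7 Comparison with the Experimental Study

The random classes 1 of [6] have independent uniform integer costs between 0 and 10000. Tables 2 and 4 of [6] report their optima, averaged over ten instances.

For $k=2$ and $d=1$, the limit of $\lambda_1$ has mean $g/2-0.5772\ldots$, where the last number is Euler's constant. Substituting this mean for the level gives the prediction
$$10^4\cdot\exp\Big(\frac{\log(gn)+g/2-0.5772}{n}\Big),$$
which has no fitted parameter.

| Size | Asymmetric, [6] | Prediction | Symmetric, [6] | Prediction |
|---|---|---|---|---|
| 10 | 12403 | 12492 | 13840 | 14076 |
| 20 | 11606 | 11571 | 12380 | 12282 |
| 30 | 10998 | 11172 | 11578 | 11625 |

Table 1: Computed optima and asymptotic predictions

Our theorems concern continuous costs and $n\to\infty$, so the table is only an illustration. All six deviations are nevertheless below two percent.

The formula also gives two reasons why symmetric instances are more expensive. They have half as many tours, and their Gaussian shift has twice the mean.

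## 8 Summary and Future Research

We have determined the leading term of the random TSP$k$ and AP$k$ for every fixed order $k\ge2$ and every dimension $d>0$. For TSP$k$ with distribution function $x^d$, the second term has a transition at $d_k$. Below it we obtained the full limit law, and above it the exact exponent of the correction.

We have not determined the fluctuations for $d\ge d_k$. Section 5.1 suggests that for $d>d_k$ they are governed by the number of exceptional paths, and that $\lambda_1$ is asymptotically normal with variance $n^{\alpha+o(1)}$. The limit law of AP$k$, where cheap short cycles should contribute, also remains open; see [8] for deterministic bounds on AP2. The same holds for the inhomogeneous random classes 2 of [6].

Finally, our proofs show that cheap tours exist but do not find them efficiently. For algorithms in the unweighted model see [1].
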